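# S-CRT: Conditional Randomization Testing up to the Sharp Heterogeneity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional randomization test (CRT) tests conditional independence with any statistic, provided that the law of $X$ given $Z$ can be sampled. The recent CRT\* of Zhang, Chen and Leng (2026) learns this law in an $s$-sparse linear model with unknown noise. It uses $N$ unlabeled observations whose coefficients lie within $\ell_1$ distance $h$ of the target. With $n$ labeled observations in dimension $p$, its type-I error guarantee requires $h=o(1/n)$ and $N\gg n^2s\log p$. We propose **S-CRT**, which redraws a few covariate-balanced projections of the residuals and transports the data to match them, using an estimated Stein kernel. S-CRT is asymptotically valid for every statistic when $h=o(1/\sqrt{\log p})$ and $N\gg s\log p\,\min(n,s\log p)$. If $s\log p=o(\sqrt n)$, then $h$ is unrestricted. The test incorporates an external cohort and attains the maximal local power of CRT\*. For $s\le p^{1/2-\nu}$, we prove that these conditions are necessary, logarithms included, for any valid test to have nontrivial power against all root-$n$ alternatives.

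## 1 Introduction

Many questions in variable selection and graphical modeling ask whether a scalar predictor $X$ carries information about a response $Y$ beyond that in covariates $Z\in\mathbb R^p$:
$$H_0:X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1:X\not\perp\!\!\!\perp Y\mid Z .$$
Labeled observations are often scarce, while unlabeled pairs $(X,Z)$ from related populations are plentiful. We determine how different those populations may be, and how many observations they must supply, for a randomization test to remain valid and powerful.

### 1.1 CRT with a Known Conditional Distribution

Let $(\mathbf X,\mathbf Y,\mathbf Z)$ collect $n$ i.i.d. observations, and let $\rho_n$ be the law of $\mathbf X$ given $\mathbf Z$. The CRT (Candès et al., 2018) draws pseudo-samples $\widetilde{\mathbf X}^{(1)},\dots,\widetilde{\mathbf X}^{(M)}$ from $\rho_n$ and reports
$$\hat p=\frac{1+\#\{b:T(\widetilde{\mathbf X}^{(b)},\mathbf Y,\mathbf Z)\ge T(\mathbf X,\mathbf Y,\mathbf Z)\}}{M+1}.\tag{1}$$
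By exchangeability, $\mathbb P_{H_0}(\hat p\le\alpha)\le\alpha$ for every statistic $T$ and every law of $Y$ given $Z$.

### 1.2 CRT\* and Its Requirements

CRT\* (Zhang, Chen and Leng, 2026) replaces $\rho_n$ by an estimate built from transfer learning and a smooth residual bootstrap. It also adds $n_{\mathrm E}$ observations from an external labeled cohort. Its main validity result, Theorem 1 of that paper, states that for every statistic
$$\mathbb P_{H_0}(\hat p\le\alpha)\le\alpha+\sqrt{n_{\mathrm E}I_{\mathrm E}/2}+\mathbb E\,d_{\mathrm{TV}}(\rho_n,\hat\rho_n)+\mathbb E\,d_{\mathrm{TV}}(\rho^{\mathrm E}_{n_{\mathrm E}},\hat\rho^{\mathrm E}_{n_{\mathrm E}}),\tag{2}$$
where $I_{\mathrm E}=I(X^{\mathrm E};Y^{\mathrm E}\mid Z^{\mathrm E})$ is the external conditional mutual information. When the labeled training sample has size of order $n$, the rate obtained there for the internal total variation (TV) term is
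$$\sqrt n\left\{\frac{s\log p}{N}+\Big(\frac{s\log p}{n}\wedge h\sqrt{\frac{\log p}{n}}\wedge h^2\Big)\right\}^{1/4}.\tag{3}$$
This vanishes only if the unlabeled and labeled coefficients agree to within $o(1/n)$.

Better estimators can help only so much. For every estimator $\hat\rho_n$, the worst-case TV term is at least of order $1\wedge h\sqrt n$ (Supplementary Materials S.5). Going further requires a different way to generate pseudo-samples.

### 1.3 S-CRT

**Two obstacles.** Redrawing all of $\mathbf X$ exposes the regression error in $n$ directions. It also exposes the error in the noise density $n$ times. For Gaussian noise, one could redraw a single projection of the residuals and keep its orthogonal complement. For general noise this fails, because the complement carries information about the projection.

**Removing both obstacles.** We first transform each residual by the antiderivative of $1/\tau$, where $\tau$ is the Stein kernel of the noise. We then keep the orthogonal complement of the *transformed* residuals. This is nearly independent, in TV, of the projection of the *original* residuals, even if $\tau$ is only estimated consistently. The resulting Stein CRT (S-CRT) replaces (3), up to a vanishing remainder, by
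$$\kappa_n=\sqrt{\frac{s\log p\,(n\wedge s\log p)}{N}}+\Big(h\sqrt{\log p}\ \wedge\ \frac{s\log p}{\sqrt n}\Big).\tag{4}$$

| Result | Heterogeneity | Unlabeled sample size |
|---|---|---|
| CRT\*, every statistic (sufficient) | $h=o(1/n)$ | $N\gg n^2s\log p$ |
| **S-CRT, every statistic (sufficient)** | $h=o(1/\sqrt{\log p})$ | $N\gg s\log p\,(n\wedge s\log p)$ |
| **Any test with root-$n$ power (necessary)** | $h=o(1/\sqrt{\log p})$ | $N\gg s\log p\,(n\wedge s\log p)$ |

*Table 1. Conditions for type-I error control when $s\log p\gtrsim\sqrt n$. The last row assumes $s\le p^{1/2-\nu}$.*

Our contributions are as follows.

- *A finite-sample bound for every statistic.* The error in the noise law enters without any factor of $n$ (Theorem 1).
- *Validity under much larger heterogeneity.* It suffices that $\kappa_n\to0$. Noise laws and covariances may differ between samples, and the external term in (2) can also be relaxed (Theorem 2).
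- *No loss of local power.* S-CRT attains the maximal local power of CRT\*, using a vanishing fraction of the labels for training (Theorem 3).
- *A matching lower bound.* No test can weaken the condition $\kappa_n\to0$ (Theorem 4).

### 1.4 Related Work

TV bounds for the CRT originate with Berrett et al. (2020). We take the multi-source setting, the mutual-information step and the fusion of cohort statistics from Zhang, Chen and Leng (2026). Yang et al. (2026) subsequently treated heterogeneous sources nonparametrically with diffusion models. Their bound multiplies a one-observation error by $n$, and it requires source discrepancies of order $n^{-\gamma}$ with $\gamma>1$. The Maxway CRT (Li and Liu, 2023) and the distilled CRT (Liu et al., 2022; Niu et al., 2024) gain robustness from an accurate model for $Y$ given $Z$. Our validity results need no such model.

Holding part of the data fixed is the idea behind approximate co-sufficient sampling (Barber and Janson, 2022; Zhu and Barber, 2023; Xie and Huang, 2025). These methods allow any statistic, but they sample from a specified family of densities.

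Our balancing constraints come from the debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Shah and Bühlmann (2023) showed that one particular debiased statistic is valid for essentially arbitrary $Y$ given $Z$ when $s\log p=o(\sqrt n)$. Our coefficient estimator is a version of the Trans-Lasso of Li, Cai and Li (2022). For confidence intervals under transfer, see Tian and Feng (2023) and Meng and Li (2026). Our lower bound adapts the sparse-mixture method of Ren et al. (2015) and Cai and Guo (2017).

Stein kernels are a classical tool for normal approximation (Stein, 1986; Cacoullos et al., 1994). Pimentel (2022) and Tudor (2023) use Stein's method to prove asymptotic independence. Our coordinates resemble the mixed parametrization of exponential families (Barndorff-Nielsen, 1978). To our knowledge, their use for resampling under an unknown noise law is new.

Section 2 presents the method and its theory, and Section 3 discusses limitations. All proofs are in the Supplementary Materials.

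## 2 S-CRT: Stein Conditional Randomization Test

We describe the internal cohort. The external cohort, if present, is treated identically, and its quantities carry the label $\mathrm E$.

The cohort is split into $n$ test observations $(\mathbf X,\mathbf Y,\mathbf Z)$ and $m$ training observations, marked "tr". An unlabeled sample of size $N$ is marked "u". Distinct samples are independent, although the two cohorts may use the same unlabeled sample. We assume
$$X=Z^\top\beta+\epsilon,\qquad X^{\mathrm u}=(Z^{\mathrm u})^\top w+\epsilon^{\mathrm u},\qquad \|\beta\|_0\vee\|w\|_0\le s,\qquad\|\beta-w\|_1\le h,\tag{5}$$
where $s\ge1$ and each noise term is centered and independent of its covariates. CRT\* allows a fixed number of known informative sources. Keeping only the largest changes $N$ by a constant factor, so (5) covers that case.

Let $\epsilon$ have variance $\sigma^2$, density $f$ and score $\psi=f'/f$. Its *Stein kernel* is
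$$\tau_f=K/f,\qquad K(x)=\int_x^\infty yf(y)\,dy .$$
It solves $\tau'(x)+\tau(x)\psi(x)+x=0$ on $\{f>0\}$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and scalar functions act on vectors coordinatewise.

### 2.1 S-CRT with an Estimated Stein Kernel

Let $\mathcal F$ be generated by all the data except the test vectors $\mathbf X$ and $\mathbf X^{\mathrm E}$.

**Step 1: Coefficient estimation.** For a sufficiently large constant $C_1$, set
$$\hat w\in\arg\min_b\ \frac{\|\mathbf X^{\mathrm u}-\mathbf Z^{\mathrm u}b\|^2}{2N}+C_1\sqrt{\frac{\log p}{N}}\,\|b\|_1,$$
$$\hat\beta\in\arg\min_b\ \frac{\|\mathbf X^{\mathrm{tr}}-\mathbf Z^{\mathrm{tr}}b\|^2}{2m}+C_1\sqrt{\frac{\log p}{m}}\,\|b-\hat w\|_1 .$$

**Step 2: Stein kernel estimation.** Let $e_1,\dots,e_m$ be the centered training residuals, and put $\hat\sigma^2=m^{-1}\sum_je_j^2$. Let $a=m^{-1/20}$ and $\delta=1/\log m$, and write $\phi_a$ for the $N(0,a^2)$ density. Define
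$$\hat f(x)=\frac1m\sum_j\phi_a(x-e_j),\qquad \hat K(x)=\int_x^\infty y\hat f(y)\,dy,$$
$$\hat\tau=\frac{\hat K+\delta\hat\sigma^2}{\hat f+\delta},\qquad\Gamma(x)=\int_0^x\frac{dy}{\hat\tau(y)} .$$

**Step 3: Balanced directions.** Choose any $\mathcal F$-measurable unit vectors in $\mathbb R^n$ as *candidates*. The default is a single candidate proportional to $\mathbf Y-\hat g(\mathbf Z)$, where $\hat g$ estimates $\mathbb E(Y\mid Z)$. Let
$$\mathcal C=\Big\{v:\ \|v\|_\infty\le\frac{\log n}{\sqrt n},\quad |v^\top\mathbf Z_{\cdot j}|\le2\sqrt{\frac{\log p}{n}}\,\|\mathbf Z_{\cdot j}\|\ \text{ for all }j\le p\Big\}.$$
In turn, project each candidate onto the part of $\mathcal C$ that is orthogonal to the directions already kept. If the projection has norm at least $1/2$, normalize it and keep it. The kept directions form the orthonormal columns of $V\in\mathbb R^{n\times k}$.

**Step 4: Resampling and $p$-value.** Let $R=\mathbf X-\mathbf Z\hat\beta$ and $S=V^\top R$. For $b=1,\dots,M$, independently draw $\widetilde S^{(b)}\sim N(0,\hat\sigma^2I_k)$ and set
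$$\widetilde R^{(b)}=\Gamma^{-1}\big(\Gamma(R)+V\gamma_b\big),\qquad \widetilde{\mathbf X}^{(b)}=\mathbf Z\hat\beta+\widetilde R^{(b)},$$
where $\gamma_b\in\mathbb R^k$ is the unique solution of $V^\top\widetilde R^{(b)}=\widetilde S^{(b)}$. Finding it is a strongly convex problem in $k$ variables. If $k=0$, set $\widetilde{\mathbf X}^{(b)}=\mathbf X$. Finally, stack the two cohorts and compute (1).

Two classical cases motivate Step 4. For Gaussian noise, $\tau_f$ is constant, and we retain an orthogonal projection that is independent of $S$. For centered gamma noise with $V\propto\mathbf 1$, the corresponding transformation is a logarithm. We then retain the ratios of the gamma variables, which are independent of their sum (Lukacs, 1955).

### 2.2 S-CRT Controls Type-I Error

Our first result uses neither (5) nor the particular estimators above. It holds for any $\mathcal F$-measurable $\hat\beta$, $\hat\sigma>0$, orthonormal $V$ and $\hat\tau\in C^1$ such that, for some $\mathcal F$-measurable $L\ge1$,
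$$L^{-1}\le\hat\tau/\hat\sigma^2\le L,\qquad|\hat\tau'|\le L\hat\sigma .$$

Given $\mathcal F$, the residuals $R_i$ are independent. Suppose that each has conditional mean $\mu_i$, finite variance, and an absolutely continuous density with square-integrable score $\psi_i$. Define
$$r_i=\hat\tau'(R_i)+\hat\tau(R_i)\psi_i(R_i)+R_i-\mu_i,\qquad d_i^2=\frac{\mathbb E(r_i^2\mid\mathcal F)}{\hat\sigma^2}+\Big(\frac{\mathbb E\{\hat\tau(R_i)\mid\mathcal F\}}{\hat\sigma^2}-1\Big)^2 .$$
Let $v_i^\top$ be the $i$th row of $V$, let $\ell_i=\|v_i\|^2$, and put
$$B=\frac{\|V^\top\mu\|}{\sqrt{2\pi}\,\hat\sigma}+4\sqrt k\,\Big\{\Big(\sum_i\ell_id_i^2\Big)^{1/2}+L^3\Big(\sum_i\ell_i^2\Big)^{1/2}\Big\}.\tag{6}$$

**Theorem 1.** *For every statistic $T$, which may depend on $\mathcal F$, every $M\ge1$ and every $\alpha\in[0,1]$,*
$$\mathbb P(\hat p\le\alpha\mid\mathcal F)\le\alpha+B+B^{\mathrm E}.\tag{7}$$
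*Let $B_0^{\mathrm E}$ denote (6) computed with the law of $X^{\mathrm E}$ given $Z^{\mathrm E}$ in place of its law given $(Y^{\mathrm E},Z^{\mathrm E})$. If the former law has the regularity above, then, with no condition on the latter,*
$$\mathbb P(\hat p\le\alpha)\le\alpha+\sqrt{n_{\mathrm E}I_{\mathrm E}/2}+\mathbb E(B\wedge1)+\mathbb E(B_0^{\mathrm E}\wedge1).\tag{8}$$

Under $H_0$ and (5), $\mu=\mathbf Z(\beta-\hat\beta)$. The first term of (6) therefore sees the regression error in only $k$ balanced directions. Since $\sum_i\ell_i=k$, the second term involves a weighted *average* of one-observation errors, whereas such errors accumulate in (2).

To evaluate the bound, we assume the following for each cohort, with a constant $C_0$ and with $n,n_{\mathrm E}\to\infty$.

**(A1)** In each sample, the covariates are centered Gaussian, with covariance eigenvalues in $[C_0^{-1},C_0]$. The covariance may differ between samples.

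**(A2)** $\mathbb E(\epsilon^{\mathrm u})^4\le C_0$ and $\sigma\in[C_0^{-1},C_0]$. The law of $\epsilon/\sigma$ is unknown but fixed. Moreover, $\mathbb E\epsilon^4<\infty$, $f'$ is Lipschitz, and $\mathbb E[\{1+\tau_f^2(\epsilon)\}\psi^2(\epsilon)]<\infty$.

**(A3)** $n\le N\wedge p$, $\ n/\log n\le m\le n$ and $\log p=o(m)$. The number of candidates is fixed.

If $p<n$, Theorems 2 and 3 hold with $\log p$ read as $\log n$ throughout. Let $\kappa_{n,m}$ denote (4) with the final $\sqrt n$ replaced by $\sqrt m$.

**Theorem 2.** *Assume $H_0$, (5) and (A1)–(A3). Uniformly over statistics, candidates, $M$, $\alpha$, coefficients and conditional laws of the responses,*
$$\mathbb P(\hat p\le\alpha)\le\alpha+C\big(\kappa_{n,m}+\kappa^{\mathrm E}_{n_{\mathrm E},m_{\mathrm E}}\big)+\sqrt{n_{\mathrm E}I_{\mathrm E}/2}+o(1).\tag{9}$$
*Suppose also that the density of $\epsilon^{\mathrm E}$ given $(Y^{\mathrm E},Z^{\mathrm E})$ is $f^{\mathrm E}(x)\exp\{\vartheta(x;Y^{\mathrm E},Z^{\mathrm E})\}$, with $\sup(|\vartheta|+|\partial_x\vartheta|)\le\eta$ for a sequence $\eta=o(1/\log n_{\mathrm E})$. Then the term $\sqrt{n_{\mathrm E}I_{\mathrm E}/2}$ may be replaced by*
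$$\Big(\frac{n_{\mathrm E}}{2\pi\sigma_{\mathrm E}^2}\,\mathbb E\big[\mathbb E(\epsilon^{\mathrm E}\mid Y^{\mathrm E},Z^{\mathrm E})^2\big]\Big)^{1/2}.\tag{10}$$

For $m\asymp n$ we have $\kappa_{n,m}\asymp\kappa_n$. If $\kappa_n\to0$ and $\log p=o(n)$, we may also let $m/n\to0$ slowly while keeping (A3) and $\kappa_{n,m}\to0$.

To see the gain, take $s\asymp\sqrt n$ and $\log p\asymp\log n$. The guarantee for CRT\* needs $h=o(1/n)$ and $N\gg n^{5/2}\log n$. Theorem 2 needs $h=o(1/\sqrt{\log n})$ and $N\gg n\log^2n$.

The term (10) counts only external dependence in the conditional mean. For example, let $Y^{\mathrm E}$ be a fair sign independent of $Z^{\mathrm E}$. Let $\epsilon^{\mathrm E}$ have conditional density $\phi_1(x)\{1+n_{\mathrm E}^{-1/4}Y^{\mathrm E}(\cos x-e^{-1/2})\}$. Then $n_{\mathrm E}I_{\mathrm E}\to\infty$, so (2) is uninformative, while (10) is zero.

Condition (A2) covers Gaussian noise, logistic noise, and Student noise with more than four degrees of freedom. It can be enforced for *any* fixed sub-Gaussian law, even a discrete one. One adds independent logistic noise of a small fixed scale to $X$ before running the test. This preserves $H_0$ and costs arbitrarily little local power (Supplementary Materials S.5).

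### 2.3 S-CRT Retains Full Local Power

We use the partially linear alternatives studied for CRT\*:
$$Y=cX+\bar g(Z)+\epsilon_y,\qquad\epsilon_y\perp\!\!\!\perp(X,Z),\qquad\sqrt n\,c\to t.\tag{11}$$
Here $\sigma$ is fixed. The noise $\epsilon_y$ has a fixed law with mean zero, variance $\sigma_y^2$, score $\psi_y$ and finite Fisher information $J_y$.

Write $g(Z)=\mathbb E(Y\mid Z)$. We use one candidate $u$ and assume
$$\big\|u-n^{-1/2}\varrho\big(\mathbf Y-g(\mathbf Z)\big)\big\|=o_{\mathbb P}(1)\tag{12}$$
for a fixed function $\varrho$ with $\mathbb E\varrho(\epsilon_y)=0$ and $\mathbb E\varrho^2(\epsilon_y)=1$. Put $\theta=-t\sigma\,\mathbb E\{\varrho(\epsilon_y)\psi_y(\epsilon_y)\}$.

**Theorem 3.** *Suppose that both cohorts satisfy (5), (A1)–(A3), (11), (12) and $\kappa_{n,m}\to0$. Let $M\to\infty$ and $\alpha\in(0,1)$. Let*
$$T=\big|\hat\omega\,S/\hat\sigma+\hat\omega_{\mathrm E}\,S^{\mathrm E}/\hat\sigma_{\mathrm E}\big|,$$
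*where the weights are $\mathcal F$-measurable and converge in probability to $(\omega,\omega_{\mathrm E})\ne0$. Then*
$$\mathbb P(\hat p\le\alpha)\to\Phi(\xi-z_{1-\alpha/2})+\Phi(-\xi-z_{1-\alpha/2}),\qquad\xi=\frac{\omega\theta+\omega_{\mathrm E}\theta_{\mathrm E}}{\sqrt{\omega^2+\omega_{\mathrm E}^2}} .$$

The default candidate satisfies (12) with $\varrho(y)=y/\sigma_y$ whenever $n^{-1}\|\hat g(\mathbf Z)-g(\mathbf Z)\|^2=o_{\mathbb P}(1)$. In that case $\theta=t\sigma/\sigma_y$, and weights proportional to $(\theta,\theta_{\mathrm E})$ give
$$\xi^2=\frac{t^2\sigma^2}{\sigma_y^2}+\frac{t_{\mathrm E}^2\sigma_{\mathrm E}^2}{\sigma_{y,\mathrm E}^2}.$$
This is the maximal power in Theorem 3 of Zhang, Chen and Leng (2026), with test fractions that may now tend to one. As in that paper, the optimal weights are computed from residual variances and the ratio $c^{\mathrm E}/c$.

Our theorem assumes $J_y<\infty$, which theirs does not. In exchange, it needs no rate or conditional-moment condition on $\hat g$. If the candidate approximates $\varrho=-\psi_y/\sqrt{J_y}$, the drift improves to $t\sigma\sqrt{J_y}$.

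### 2.4 The Threshold Is Sharp

Consider the internal cohort and its unlabeled sample. Independent external data whose law is held fixed act only as randomization, so they do not affect the next result.

Let $\mathcal P_0$ consist of the jointly Gaussian laws that satisfy $H_0$ and (5), with identity covariance for the covariates and noise variances in $[1/2,2]$. Let $Q_t$ be the alternative with $\beta=w=0$, standard Gaussian covariates and noises, and $Y=tn^{-1/2}X+\epsilon_y$.

**Theorem 4.** *Let $\nu\in(0,1/2)$, $p\ge2$, $1\le s\le p^{1/2-\nu}$ and $\log p\le n\le N$. If $0\le t\le(\nu/20)(\kappa_n\wedge\sqrt n)$, then every test $\varphi$ based on $2n$ labeled and $N$ unlabeled observations satisfies*
$$\mathbb E_{Q_t}\varphi\le\sup_{P\in\mathcal P_0}\mathbb E_P\varphi+p^{-\nu/2}.$$
*Suppose further that $n\to\infty$, $p\ge n$ and $\log p=o(n)$, and fix $\alpha\in(0,1)$. Then there exist tests of asymptotic level $\alpha$ on $\mathcal P_0$ with $\liminf\mathbb E_{Q_t}\varphi>\alpha$ for every $t>0$ **if and only if** $\kappa_n\to0$.*

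Thus validity for every statistic, an unknown noise law and an arbitrary response model require no stronger condition on $(h,N)$ than a single test in the Gaussian model. When $s\log p\gg\sqrt n$, the necessity statement persists if all samples must share one noise law, as in CRT\* (Supplementary Materials S.4).

## 3 Conclusion

S-CRT keeps the two guarantees of CRT\*: validity for every statistic and optimally fused local power. It raises the tolerated heterogeneity from $o(1/n)$ to the sharp threshold $o(1/\sqrt{\log p})$, and it lowers the required unlabeled sample size by a factor of at least $n$.

There are three limitations. First, the pseudo-samples vary in only $k$ dimensions, so power depends on the choice of candidates. We do not claim to reproduce the power of the idealized CRT for every statistic. Second, we give no rate for the remainder in (9) under (A2) alone, although (6) is explicit. Third, the tuning in Step 2 was chosen to keep the proofs short, and we have not studied numerical performance.

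## Supplementary Materials

### S.1 Proof of Theorem 1

We condition on $\mathcal F$ and write $\tau=\hat\tau$. The case $k=0$ is trivial. Otherwise, let $(V,U)$ be an orthogonal matrix and define
$$\Psi(x)=\big(V^\top x,\ U^\top\Gamma(x)\big),\qquad(S,H)=\Psi(R).$$
For fixed $z$, the map $\gamma\mapsto V^\top\Gamma^{-1}(Uz+V\gamma)$ is the gradient of a function whose Hessian is at least $(\inf\tau)I_k$. It is therefore a bijection of $\mathbb R^k$. Hence $\Psi$ is a bijection, Step 4 is well defined, and $\widetilde R^{(b)}=\Psi^{-1}(\widetilde S^{(b)},H)$.

**Lemma S.1.** *The law of $(S,H)$ is within TV distance $B$ of $N(0,\hat\sigma^2I_k)\otimes\mathcal L(H)$.*

*Proof.* Replacing $R$ by $R/\hat\sigma$ and $\tau(x)$ by $\tau(\hat\sigma x)/\hat\sigma^2$, we may assume $\hat\sigma=1$. Put
$$y_0=V^\top\mu,\qquad d=\Big(\sum_i\ell_id_i^2\Big)^{1/2},\qquad\bar\ell=\Big(\sum_i\ell_i^2\Big)^{1/2},\qquad\varepsilon=d+L^3\bar\ell .$$
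We may assume $\varepsilon\le1/2$, since otherwise $B>1$. The laws $N(y_0,I_k)$ and $N(0,I_k)$ are within TV distance $\|y_0\|/\sqrt{2\pi}$. It therefore suffices to bound the distance to $N(y_0,I_k)\otimes\mathcal L(H)$ by $4\sqrt k\,\varepsilon$.

*(i) The Stein equation.* Fix a smooth, compactly supported $\chi:\mathbb R^k\times\mathbb R^{n-k}\to[0,1]$. Such functions determine the TV distance. With $W\sim N(0,I_k)$, let $\bar\chi(z)=\mathbb E\chi(y_0+W,z)$ and
$$P_t\chi(y,z)=\mathbb E\chi\big(y_0+e^{-t}(y-y_0)+\sqrt{1-e^{-2t}}\,W,\ z\big),\qquad F=-\int_0^\infty\nabla_yP_t\chi\,dt .$$
Since $\nabla_yP_t=e^{-t}P_t\nabla_y$, the field $F$ is $C^1$ with bounded derivatives. The Ornstein–Uhlenbeck equation gives
$$\operatorname{div}_yF-(y-y_0)^\top F=\chi-\bar\chi .\tag{S1}$$
Gaussian integration by parts and $0\le\chi\le1$ give the standard estimate $\|\nabla_yP_t\chi\|\le e^{-t}\{2\pi(1-e^{-2t})\}^{-1/2}$. Integrating over $t$ yields $\|F\|\le\sqrt{\pi/8}$.

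*(ii) Differentiating in $S$ with $H$ fixed.* Define
$$A(x)=\sum_i\tau(x_i)v_iv_i^\top,\qquad\Xi(x)=\operatorname{diag}\{\tau(x)\}\,VA(x)^{-1}.$$
Then $\|A^{-1}\|\le L$, $V^\top\Xi=I_k$ and $U^\top\operatorname{diag}\{\tau(x)\}^{-1}\Xi=0$. Let $\Xi_i=\tau(x_i)A^{-1}v_i$ and $G=F\circ\Psi$. By the chain rule,
$$(\operatorname{div}_yF)\circ\Psi=\sum_i\Xi_i^\top\partial_iG .$$
Direct differentiation gives
$$\partial_i\Xi_i=\{\tau'(x_i)-b_i\}A^{-1}v_i,\qquad b_i=\tau(x_i)\tau'(x_i)\,v_i^\top A^{-1}v_i,\qquad|b_i|\le L^3\ell_i .$$
Both $G$ and $\Xi_i$ are bounded and have bounded derivatives. Integrating by parts in each coordinate therefore gives
$$\mathbb E\operatorname{div}_yF(S,H)=-\mathbb E\Big[G^\top\sum_i(\partial_i\Xi_i+\Xi_i\psi_i)\Big]=-\mathbb E\big[G^\top A^{-1}V^\top\{r-b-(R-\mu)\}\big],$$
where all functions are evaluated at $R$. Since $S-y_0=V^\top(R-\mu)$, equation (S1) implies
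$$|\mathbb E\chi(S,H)-\mathbb E\bar\chi(H)|\le\sqrt{\pi/8}\ \mathbb E\big\|A^{-1}V^\top(r-b)+(I-A^{-1})V^\top(R-\mu)\big\| .\tag{S2}$$

*(iii) Moment bounds.* Let $\sigma_i^2=\operatorname{Var}R_i$. One-dimensional integration by parts gives
$$\mathbb Er_i=0,\qquad\mathbb E\{(R_i-\mu_i)r_i\}=\sigma_i^2-\mathbb E\tau(R_i).\tag{S3}$$
Hence $\sigma_i^2\le1+d_i+\sigma_id_i$, which implies $\sigma_i\le1+d_i$. By independence and Minkowski's inequality,
$$\big(\mathbb E\|V^\top(r-b)\|^2\big)^{1/2}\le\varepsilon,\qquad\big(\mathbb E\|V^\top(R-\mu)\|^2\big)^{1/2}\le\sqrt k+d\le\tfrac32\sqrt k .$$
Next, let $\bar A=\mathbb EA$. Then
$$\|\bar A-I\|\le\|\operatorname{diag}\{\mathbb E\tau(R_i)-1\}V\|_{\mathrm F}\le d\le\tfrac12,\qquad\mathbb E\|A-\bar A\|_{\mathrm F}^2\le L^2\bar\ell^{\,2}.$$
It follows that $\|\bar A^{-1}-I\|\le2d$ and $\|A^{-1}-\bar A^{-1}\|\le2L\|A-\bar A\|$. Therefore
$$\big(\mathbb E\|A^{-1}-I\|^2\big)^{1/2}\le2\varepsilon,\qquad\big(\mathbb E\|A^{-1}\|^2\big)^{1/2}\le2 .$$
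By Cauchy–Schwarz, the right side of (S2) is at most $\sqrt{\pi/8}\,(2+3\sqrt k)\,\varepsilon\le4\sqrt k\,\varepsilon$. ∎

*Proof of Theorem 1.* Given $\mathcal F$, the two cohorts are independent. Replace the law of $(S,H)$ in each cohort by the product law in Lemma S.1. This changes the rejection probability by at most $B+B^{\mathrm E}$. Under the new law, the data and the $M$ pseudo-samples are i.i.d. given $(\mathcal F,H,H^{\mathrm E})$. The rejection probability is then at most $\alpha$, which proves (7).

For (8), redraw each external test value $X_i^{\mathrm E}$ from its law given $Z_i^{\mathrm E}$. The Kullback–Leibler divergence of the original data law from the new one is $n_{\mathrm E}I_{\mathrm E}$, and the $\mathcal F$-measurable data are unchanged. Apply Pinsker's inequality, and then apply (7) under the new law. ∎

### S.2 Proof of Theorem 2

We argue along an arbitrary sequence of admissible laws and procedures, which gives uniformity. Write $\kappa=\kappa_{n,m}$ and $\Delta=\beta-\hat\beta$. We may assume $\kappa\le1$. Since $N\ge n$, considering the cases $s\log p\le n$ and $s\log p>n$ gives
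$$s\log p/N\le\kappa/\sqrt n .\tag{S4}$$
Every column of $V$ lies in $2\mathcal C$, so
$$\ell_i\le\frac{4k\log^2n}{n},\qquad\|V^\top\mathbf Z_{\cdot j}\|\le4\sqrt{\frac{k\log p}{n}}\,\|\mathbf Z_{\cdot j}\| .\tag{S5}$$

**Lemma S.2.** *With probability tending to one,*
$$\|V^\top\mathbf Z\Delta\|\le C\kappa,\qquad n^{-1}\|\mathbf Z\Delta\|^2+m^{-1}\|\mathbf Z^{\mathrm{tr}}\Delta\|^2\le Cm^{-1/2}.$$

*Proof.* Let $\mathbf D$ be any of the three design matrices, with $n'$ rows, covariance $\Sigma$ and noise vector $\boldsymbol\epsilon$. The following hold with probability tending to one.

(a) $\|\mathbf D_{\cdot j}\|^2=\{1+o(1)\}n'\Sigma_{jj}$ uniformly in $j$. For any one vector $x$ independent of $\mathbf D$, also $\|\mathbf Dx\|^2\le Cn'\|x\|^2$. Both follow from chi-square tail bounds.

(b) $\|\mathbf D^\top\boldsymbol\epsilon\|_\infty\le C\sqrt{n'\log p}$. This follows from Gaussian tail bounds given $\boldsymbol\epsilon$, together with $\|\boldsymbol\epsilon\|^2\le Cn'$.

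(c) For all $x$, by Theorem 1 of Raskutti, Wainwright and Yu (2010),
$$\|\mathbf Dx\|/\sqrt{n'}\ge\tfrac14\|\Sigma^{1/2}x\|-9\big(\max_j\Sigma_{jj}\cdot\log p/n'\big)^{1/2}\|x\|_1 .$$

Consider a Lasso with response $\mathbf Db^*+q+\boldsymbol\epsilon$, where $\|b^*\|_0\le2s$, and with penalty $\lambda=C_1\sqrt{\log p/n'}$. Let $x$ be its estimation error. The basic inequality, (b), and the bound $q^\top\mathbf Dx\le\|q\|^2+\|\mathbf Dx\|^2/4$ give
$$\frac{\|\mathbf Dx\|^2}{4n'}+\frac\lambda2\|x\|_1\le\frac{\|q\|^2}{n'}+2\lambda\min\big\{\|b^*\|_1,\ \sqrt{2s}\,\|x\|\big\}.\tag{S6}$$
If $s\log p=o(n')$, we can bound $\|x\|$ by (c) and absorb the resulting terms into the left side. This gives
$$\|\mathbf Dx\|^2/n'+\lambda\|x\|_1\lesssim\|q\|^2/n'+s\lambda^2 .\tag{S7}$$

For the unlabeled sample, take $q=0$ and $b^*=w$. By (S4), (S7) and (c), the error $x_1=\hat w-w$ satisfies
$$\|x_1\|_1\lesssim s\sqrt{\log p/N},\qquad\|x_1\|^2\lesssim s\log p/N .$$

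For the training sample, take $b^*=\beta-w$ and $q=-\mathbf Z^{\mathrm{tr}}x_1$. The error is $x_2=\hat\beta-\hat w-b^*$. By (a) and (S4), $\|q\|^2/m\lesssim\kappa/\sqrt m$. If $h\le s\sqrt{\log p/m}$, we use (S6). Otherwise $s\log p\le\kappa\sqrt m$, and we use (S7). In both cases,
$$\|\mathbf Z^{\mathrm{tr}}x_2\|^2/m+\sqrt{\log p/m}\,\|x_2\|_1\lesssim\kappa/\sqrt m .$$
By (c), it follows that $\|x_2\|^2\lesssim m^{-1/2}$. Since $\Delta=-x_1-x_2$ is independent of $\mathbf Z$, the second claim follows from (a).

Finally, (S5) and (a) give
$$\|V^\top\mathbf Z\Delta\|\lesssim\sqrt{\log p}\,\|x_2\|_1+\min\big\{\sqrt{\log p}\,\|x_1\|_1,\ \sqrt n\,\|x_1\|\big\}\lesssim\kappa.\qquad∎$$

For a function $\tau$, define $D(\tau)^2=\int\{\tau'(x)+\tau(x)\psi(x)+x\}^2f(x)\,dx$.

**Lemma S.3.** *We have $\hat\sigma-\sigma=o_{\mathbb P}(1)$ and $D(\hat\tau)=o_{\mathbb P}(1)$. Moreover,*
$$\|\hat\tau\|_\infty+\|1/\hat\tau\|_\infty=O_{\mathbb P}(\delta^{-1}),\qquad\|\hat\tau'\|_\infty+\|\hat\tau''\|_\infty=O_{\mathbb P}(\delta^{-3}).$$

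*Proof.* *(i) Population bounds.* The functions $f$ and $x^2f$ are integrable. By (A2) and Cauchy–Schwarz, so are their derivatives. Both functions are therefore bounded. Since $f\ge0$, we have $(f')^2\le2\operatorname{Lip}(f')f$, so $f'$ and $xf'$ are bounded. Now $K'=-xf$ and $K''=-f-xf'$. Hence $f$ and $K$ are bounded and have bounded Lipschitz derivatives.

Let $f_a=f*\phi_a$ and $K_a(x)=\int_x^\infty yf_a(y)\,dy$. Differentiation shows that $K_a=K*\phi_a+a^2f_a$. Thus $f_a$, $K_a$ and their first derivatives are uniformly within $O(a)$ of $f$, $K$ and their first derivatives. The second derivatives of $f_a$ and $K_a$ are $O(1)$.

*(ii) Estimation error.* By Lemma S.2, $m^{-1}\sum_j(e_j-\epsilon_j)^2=O_{\mathbb P}(m^{-1/2})$. In particular, $\hat\sigma^2-\sigma^2=O_{\mathbb P}(m^{-1/4})$. We claim that
$$\sup_{\zeta:\ |\zeta'(e)|\le1+|e|}\Big|\frac1m\sum_j\zeta(e_j)-\mathbb E\zeta(\epsilon)\Big|=O_{\mathbb P}(m^{-1/4}).\tag{S8}$$
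Replacing $e_j$ by $\epsilon_j$ costs $O_{\mathbb P}(m^{-1/4})$, by Cauchy–Schwarz. The remaining supremum is at most $\int(1+|x|)|F_m-F_\epsilon|\,dx$, where $F_m$ and $F_\epsilon$ are the empirical and true distribution functions of the noise. Put $\bar F=F_\epsilon(1-F_\epsilon)\lesssim(1+|x|)^{-4}$. Then
$$\mathbb E|F_m-F_\epsilon|\le\min\{(\bar F/m)^{1/2},\,2\bar F\}\le2m^{-1/4}\bar F^{3/4},$$
and integrating proves (S8).

At any point $x$, each of $\hat f$, $\hat K$ and their first two derivatives has the form $m^{-1}\sum_j\zeta(e_j)$. Here $|\zeta'(e)|\le Ca^{-4}(1+|e|)$ uniformly in $x$, as one sees by writing $|x|\le|e|+|x-e|$. By (S8), these six functions are uniformly within $O_{\mathbb P}(a^{-4}m^{-1/4})=O_{\mathbb P}(a)$ of $f_a$, $K_a$ and the corresponding derivatives.

Because $\hat f$ has mean zero, $\hat K\ge0$. The quotient rule now gives the stated sup-norm bounds. With $\tau_\delta=(K+\delta\sigma^2)/(f+\delta)$, it also gives
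$$\|\hat\tau-\tau_\delta\|_\infty+\|\hat\tau'-\tau_\delta'\|_\infty=O_{\mathbb P}(a\delta^{-3})=o_{\mathbb P}(1).$$
Hence $D(\hat\tau)\le D(\tau_\delta)+o_{\mathbb P}(1)$.

*(iii) Regularization error.* On $\{f>0\}$, direct calculation gives
$$\tau_\delta'+\tau_\delta\psi+x=\frac{\delta}{f+\delta}\,(x+\tau_\delta\psi),\qquad0<\tau_\delta\le\tau_f\vee\sigma^2 .$$
By (A2) and dominated convergence, $D(\tau_\delta)\to0$. The change of variable $x\mapsto x/\sigma$ shows that the convergence is uniform over $\sigma\in[C_0^{-1},C_0]$. ∎

*Proof of Theorem 2.* Under $H_0$, the test noises are independent of $\mathcal F$. Thus $R_i=\mu_i+\epsilon_i$ with $\mu=\mathbf Z\Delta$, and $\psi_i(R_i)=\psi(\epsilon_i)$. The mean value theorem gives
$$\mathbb E(r_i^2\mid\mathcal F)^{1/2}\le D(\hat\tau)+|\mu_i|\big\{\|\hat\tau''\|_\infty+\|\hat\tau'\|_\infty(\mathbb E\psi^2)^{1/2}\big\}.$$
Applying (S3) to $\epsilon_i$ also gives
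$$|\mathbb E\{\hat\tau(R_i)\mid\mathcal F\}-\sigma^2|\le\sigma D(\hat\tau)+|\mu_i|\,\|\hat\tau'\|_\infty .$$
By Lemma S.3, uniformly in $i$,
$$d_i\le o_{\mathbb P}(1)+O_{\mathbb P}(\delta^{-3})|\mu_i|,\tag{S9}$$
and we may take $L=O_{\mathbb P}(\delta^{-3})$. By (S5) and Lemma S.2,
$$\Big(\sum_i\ell_id_i^2\Big)^{1/2}=o_{\mathbb P}(1)+O_{\mathbb P}\Big(\frac{\log n}{\delta^3m^{1/4}}\Big),\qquad L^3\Big(\sum_i\ell_i^2\Big)^{1/2}=O_{\mathbb P}\Big(\frac{\log n}{\delta^9\sqrt n}\Big).$$
Both quantities are $o_{\mathbb P}(1)$, so $B\le C\kappa+o_{\mathbb P}(1)$. The same argument bounds $B_0^{\mathrm E}$, and (8) gives (9).

For the second claim, we use (7) and suppress the label $\mathrm E$. Let $\upsilon_i=\mathbb E(\epsilon_i\mid Y_i,Z_i)$, so that $|\upsilon_i|\le(e^\eta-1)\sigma$. The conditional score of $\epsilon_i$ is $\psi+\partial_x\vartheta$. Relative to the preceding calculation:

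- $r_i$ changes pointwise by at most $\eta\|\hat\tau\|_\infty+|\upsilon_i|$;
- conditional second moments increase by a factor of at most $e^\eta$;
- $\mathbb E\{\hat\tau(R_i)\mid\mathcal F\}$ changes by at most $(e^\eta-1)\|\hat\tau\|_\infty$.

Since $\eta/\delta\to0$, (S9) remains true with $Z_i^\top\Delta$ in place of $\mu_i$. The conditional mean is now $\mu=\mathbf Z\Delta+\upsilon$, so
$$B\le C\kappa+\frac{\|\upsilon\|}{\sqrt{2\pi}\,\hat\sigma}+o_{\mathbb P}(1).$$
Truncate at one and take expectations. Since $\hat\sigma/\sigma\to1$ in probability and $\mathbb E\|\upsilon\|\le(n\,\mathbb E\upsilon_1^2)^{1/2}$, we obtain (10). ∎

### S.3 Proof of Theorem 3

Put $y_i=Y_i-g(Z_i)=c\epsilon_i+\epsilon_{y,i}$. Let $P_0$ be the law in which the test responses of both cohorts are instead generated as $Y_i=g(Z_i)+\epsilon_{y,i}$, with everything else unchanged.

Let $f_y$ be the density of $\epsilon_y$. The family $f(e)f_y(y-ce)$ is differentiable in quadratic mean at $c=0$, with score $-e\psi_y(y)$. This follows from the same property of the location family by dominated convergence, because $\|\sqrt{f_y(\cdot-x)}-\sqrt{f_y}\|_{L^2}^2\le x^2J_y/4$. By Theorem 7.2 of van der Vaart (1998), each cohort contributes
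$$-\frac{t}{\sqrt n}\sum_i\epsilon_i\psi_y(y_i)-\frac{t^2\sigma^2J_y}{2}+o_{P_0}(1)$$
to the log-likelihood ratio. The alternative and $P_0$ are therefore mutually contiguous. In particular, (12) holds under $P_0$, where we now work.

Let $u_i^*=n^{-1/2}\varrho(y_i)\mathbf 1\{|\varrho(y_i)|\le\log n\}$. Then $\|u^*-u\|\to0$ and $\|u^*\|\to1$ in probability. Since $u^*$ is independent of $\mathbf Z$, with probability at least $1-2p^{-1/8}$ we have
$$|\mathbf Z_{\cdot j}^\top u^*|\le\tfrac32\|u^*\|\sqrt{\Sigma_{jj}\log p}\quad\text{for all }j .$$
Together with (a), this shows that $u^*\in\mathcal C$ with probability tending to one. Projection onto $\mathcal C$ is nonexpansive. Hence the candidate is kept with probability tending to one, and $\|V-n^{-1/2}\varrho(y)\|=o_{P_0}(1)$.

Under $P_0$, the test noise $\boldsymbol\epsilon$ is independent of $\mathcal F$. Thus $\{V-n^{-1/2}\varrho(y)\}^\top\boldsymbol\epsilon$ has conditional mean zero and conditional variance $o_{P_0}(1)$. By Lemmas S.2 and S.3,
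$$\frac S{\hat\sigma}=\frac1{\sigma\sqrt n}\sum_i\varrho(y_i)\epsilon_i+o_{P_0}(1).\tag{S10}$$
The limiting covariance of (S10) with the log-likelihood ratio is $\theta$. By Le Cam's third lemma, under the alternative,
$$(S/\hat\sigma,\ S^{\mathrm E}/\hat\sigma_{\mathrm E})\Rightarrow N\big((\theta,\theta_{\mathrm E}),I_2\big).$$

When both candidates are kept, each resampled statistic is, given the data, the absolute value of an $N(0,\hat\omega^2+\hat\omega_{\mathrm E}^2)$ variable. Since $M\to\infty$,
$$\hat p=2\Phi\Big(-T\big/\sqrt{\hat\omega^2+\hat\omega_{\mathrm E}^2}\Big)+o_{\mathbb P}(1),$$
and the power formula follows. ∎

### S.4 Proof of Theorem 4

Put $c=t/\sqrt n$ and $\Lambda=\nu(\log p)/10$.

*(i) A mixture of null laws.* Take an integer $1\le q\le s$ and numbers $b_x,b_y\in[0,1/2]$ with $b_xb_y=c$. For a $q$-element set $J\subset\{1,\dots,p\}$, let $u_J=q^{-1/2}\mathbf 1_J$. Under $P_J$, let $Z\sim N(0,I_p)$ and
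$$X=b_xu_J^\top Z+N(0,1-b_x^2),\qquad Y=b_yu_J^\top Z+N(0,1+c^2-b_y^2),$$
with independent noises. We consider two choices for the unlabeled data.

- In Case 1, they have the law of $(X,Z)$, so that $w=\beta$.
- In Case 2, they have their law under $Q_t$, so that $w=0$. Here we require $b_x\sqrt q\le h$.

In both cases $P_J\in\mathcal P_0$. In part (iii) we choose the parameters so that
$$2n(b_x^2+b_y^2)+Nb_x^2\,\mathbf 1\{\text{Case 1}\}\le5\Lambda q .\tag{S11}$$

*(ii) The mixture is close to $Q_t$.* Under both $P_J$ and $Q_t$, the variables $X$ and $Y-cX$ are independent standard Gaussians. Under $P_J$, their covariances with $u_J^\top Z$ are $b_x$ and $b_y(1-b_x^2)$. Therefore $\mathbb E(u_J^\top Z\mid X,Y)=\rho W$, where $W$ is a standard Gaussian linear form in $(X,Y)$ that does not depend on $J$, and $\rho^2\le b_x^2+b_y^2\le1/2$.

By Mehler's formula, the likelihood ratio of one labeled observation is $\sum_{l\ge0}\rho^lH_l(W)H_l(u_J^\top Z)$, where the $H_l$ are the orthonormal Hermite polynomials. The inner product in $L^2(Q_t)$ of the ratios for $J$ and $J'$ is thus
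$$(1-\rho^2u_J^\top u_{J'})^{-1}\le\exp\big(2\rho^2|J\cap J'|/q\big).$$
For an unlabeled observation, the same formula holds with $\rho=b_x$ in Case 1 and $\rho=0$ in Case 2.

Let $\bar P$ be the uniform mixture over $J$ of the laws of the full data. With $J$ and $J'$ independent and uniform, (S11) gives
$$1+\chi^2(\bar P\,\|\,Q_t)\le\mathbb E\,p^{\nu|J\cap J'|}\le(1+qp^{\nu-1})^q\le\exp(p^{-\nu}).$$
The middle inequality holds because the hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Hence $d_{\mathrm{TV}}(\bar P,Q_t)\le p^{-\nu/2}$, which gives the inequality in the theorem.

*(iii) The range of $t$.* Write $\kappa_n=\kappa'+\kappa''$ for the two terms in (4).

In Case 1, take $q=s$, $b_y^2=(\Lambda s/n)\wedge\frac14$, and any $b_x^2\le(\Lambda s/N)\wedge\frac14$. Then (S11) holds, because $n\le N$. The value $t=\sqrt n\,b_xb_y$ can be any number from zero to
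$$\Big\{\Big(\frac{\Lambda s}{N}\wedge\frac14\Big)\Big(\Lambda s\wedge\frac n4\Big)\Big\}^{1/2}\ge\frac\nu{10}(\kappa'\wedge\sqrt n).$$
Indeed, if $\Lambda s\le N/4$, the left side is at least $\nu\kappa'/10$. Otherwise it equals $\sqrt n/4$.

In Case 2, take $q=s\wedge\lfloor n/(4\Lambda)\rfloor\ge1$, $b_y^2=\Lambda q/n$, and any $b_x\le b_y\wedge(h/\sqrt q)$. Again (S11) holds. Since $\Lambda q\ge\Lambda s\wedge(n/8)$, the value $t$ can be any number from zero to
$$\frac{\Lambda q}{\sqrt n}\wedge h\sqrt\Lambda\ \ge\ \frac\nu{10}(\kappa''\wedge\sqrt n).$$
One of these two ranges contains $[0,(\nu/20)(\kappa_n\wedge\sqrt n)]$.

*(iv) The equivalence.* If $\kappa_n\not\to0$, the inequality applies to some fixed $t>0$ along a subsequence. Every test of asymptotic level $\alpha$ then has $\liminf\mathbb E_{Q_t}\varphi\le\alpha$. If $\kappa_n\to0$, apply Theorems 2 and 3 with $m=n$, $\hat g=0$ and no external cohort. ∎

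*A common noise law.* In Case 1, the labeled and unlabeled noises already have the same law. In Case 2, add independent $N(0,b_x^2)$ noise to each labeled $X$, under both $\bar P$ and $Q_t$. This makes the two null noise laws equal and does not increase the TV distance. It moves $Q_t$ in TV by
$$O(\sqrt n\,b_x^2)=O\big(t^2\sqrt n/(n\wedge s\log p)\big),$$
which vanishes for fixed $t$ when $s\log p\gg\sqrt n$.

### S.5 Two Auxiliary Claims

**The limit of bound (2).** Take standard Gaussian covariates and noise, an independent response, $w=0$ and $m\le Cn$. Let $\beta=(\pm b,0,\dots,0)$ with $b=h\wedge n^{-1/2}$. The two laws of the training and unlabeled data have Kullback–Leibler divergence $2mb^2\le2C$. By the Bretagnolle–Huber inequality, they share mass at least $e^{-2C}/2$.

The two laws of $\mathbf X$ given $\mathbf Z$ are at TV distance $2\Phi(b\|\mathbf Z_{\cdot1}\|)-1$. This quantity is independent of the training data, and its mean is of order $b\sqrt n$. By the triangle inequality, any estimator $\hat\rho_n$ built from the training and unlabeled data has expected TV error at least of order $1\wedge h\sqrt n$ under one of the two laws.

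**Enforcing (A2).** Let $\epsilon$ be sub-Gaussian, and let $\epsilon'$ be an independent logistic variable with scale $a_0$. The density $f$ of $\epsilon+\epsilon'$ has a bounded second derivative and satisfies $|f'|\le f/a_0$. Since $\mathbb Ee^{|\epsilon|/a_0}<\infty$, we also have $f(x)\asymp e^{-|x|/a_0}$. Hence $\tau_f(x)\lesssim1+|x|$, and (A2) holds.

Adding $\epsilon'$ preserves $H_0$ and cannot increase $I_{\mathrm E}$. In Section S.3 the likelihood ratio is unchanged, while (S10) holds with $\epsilon+\epsilon'$ and its standard deviation in place of $\epsilon$ and $\sigma$. The drift $\theta$ is therefore multiplied by $\sigma(\sigma^2+\pi^2a_0^2/3)^{-1/2}$, which tends to one as $a_0\to0$.

## References

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

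Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B* 82.

Cacoullos, T., Papathanasiou, V. and Utev, S. A. (1994). Variational inequalities with examples and an application to the central limit theorem. *Ann. Probab.* 22.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

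Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Li, S. and Liu, M. (2023). Maxway CRT: improving the robustness of the model-X inference. *J. R. Stat. Soc. B* 85.

Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* 109.

Lukacs, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* 26.

Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.* 52.

Pimentel, L. P. R. (2022). Integration by parts and the KPZ two-point function. *Ann. Probab.* 50.

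Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Shah, R. D. and Bühlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. *Statist. Sci.* 38.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

Tudor, C. A. (2023). Multidimensional Stein method and quantitative asymptotic independence. arXiv:2302.09946.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xie, J. and Huang, D. (2025). A generalized framework for approximate co-sufficient sampling. arXiv:2506.12334.

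Yang, Y., Zhao, J., Gao, Y., et al. (2026). Domain-adapted diffusion models for conditional independence testing. arXiv:2609.33490.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhang, Y., Chen, Z. and Leng, C. (2026). CRT\*: Conditional randomization testing with heterogeneous external and unlabeled data. arXiv:2607.17859.

Zhu, W. and Barber, R. F. (2023). Approximate co-sufficient sampling with regularization. arXiv:2309.08063.
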